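# Wilcoxon Random Forests for Interactions without Main Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared-error splitting compares conditional means, so a covariate that acts only through interactions has no population gain at the root of a tree. The Wilcoxon random forest (WRF) splits on outcome ranks and was proposed as a robust alternative. We ask whether ranking also changes which regression functions a forest can learn, and show that it does, even with normal homoscedastic errors. A Wilcoxon split responds to every odd cumulant of the regression function. Consequently, with $p$ covariates and $\log p=o(n)$, the WRF is consistent for every sparse tree-structured model with distinct leaf values and discrete or independent relevant covariates, apart from a discrete set of signal strengths. It is also consistent for products of skewed continuous covariates. For two-level factorial models with generic coefficients, it is consistent exactly when the interaction terms have full rank modulo 2, and no criterion that examines one covariate at a time does better. For each odd $m\ge3$ we give a normal model with small signal strength $\theta$ in which the WRF needs on the order of $\theta^{-2m}\log p$ observations, while the quantile regression forest fails under every tuning as long as $\log n$ is below a small power of $p$.

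## 1 Introduction

Random forests (Breiman, 2001) are often chosen because they can represent interactions among many predictors. Their trees are grown greedily, however, and each split is judged by its immediate effect. When the outcome depends on a few covariates that have no main effects, the sum of squared errors (SSE) gives these covariates the same population score as pure noise. The quantile regression forest (QRF; Meinshausen, 2006) inherits this difficulty because it uses the same splits.

Shi, Shepherd and Li (2026) introduced the Wilcoxon random forest (WRF), which applies SSE splitting to midranks recomputed within each node. Their aim was robustness to skewness, outliers and detection limits. In their simulation with a tree-structured mean and normal errors, the WRF and the QRF performed almost identically. Their consistency theorem takes $p$ fixed and assumes that the forest weights localize. This leaves a basic question open: when robustness is not an issue, do the two forests learn the same models?

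High-dimensional consistency of greedy forests has been proved under additivity (Klusowski and Tian, 2024), submodularity (Syrgkanis and Zampetakis, 2020), sufficient impurity decrease (Chi et al., 2022), the merged-staircase property (Tan et al., 2024), and random perturbation of the covariate distribution (Brutzkus et al., 2020). Each of these conditions supplies a main effect at the root. Distributional random forests (Ćevid et al., 2022) compare more than means, but their consistency theorem takes $p$ fixed and requires that every covariate be split with positive probability.

Two earlier ideas are close to ours. Rank transformation does not preserve factorial hypotheses, which has been treated as a defect of rank-based analysis of variance (Akritas, 1990; Thompson, 1991). In a query model where the learner chooses a transformation of the outcome, Joshi et al. (2024) showed that nonlinear transformations expose covariates that correlations miss. A Wilcoxon tree has no such choice, since its transformation is dictated by the outcome distribution in the node.

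In this paper we determine what that transformation detects, and we prove consistency of the WRF for models that need have no main effects. No localization assumption, sample splitting or perturbation of the covariates is used. We also prove a lower bound, valid for all tuning parameters, that separates the WRF from the QRF and shows that our sample sizes are sharp in a family of examples.

Section 2 studies the population splitting criterion. Section 3 states the results for forests, Section 4 works through three scenarios, and Section 5 discusses limitations. Proofs are in Supplementary Section S1.

## 2 Rank-Based Detection of Interactions

### 2.1 Review of Splitting Criteria and the Model

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $\mathbf X_i\in\mathbb R^p$. A *box* is a product of intervals $(a,b]$. A split divides a box $A$ into $L=\{\mathbf x\in A:x_j\le t\}$ and $R=A\setminus L$, with sample sizes $n_A,n_L,n_R$. Both the SSE and the Wilcoxon criteria have the form
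$$\Delta=\frac{n_A}{n_Ln_R}\Big(\sum_{i:\mathbf X_i\in L}a_i\Big)^2,\tag{1}$$
where $a_i$ is the outcome or the within-node midrank, centered in $A$. Shi et al. (2026, Proposition 1) showed that $\Delta_{\rm rank}=n_An_Ln_R(U-\frac12)^2$, where $U$ is the normalized Mann–Whitney statistic. Thus $\hat G=4\Delta_{\rm rank}/n_A^3$ is the empirical version of
$$G=\lambda(1-\lambda)\delta^2,\qquad \lambda=P(\mathbf X\in L\mid\mathbf X\in A),\qquad \delta=E\,\mathrm{sgn}(Y_L-Y_R).$$
Here $(\mathbf X_L,Y_L)$ and $(\mathbf X_R,Y_R)$ are independent draws from the two children. We set $G=0$ if a child has probability zero.

We consider the transformation model
$$Y=g\{\theta f(X_1,\dots,X_s)+\epsilon\},\tag{2}$$
where $\theta>0$, $f$ is bounded on the support, $g$ is nondecreasing and nonconstant, and $\epsilon$ is independent of $\mathbf X$. Flat parts of $g$ produce ordinal outcomes and detection limits. The *noise covariates* $(X_{s+1},\dots,X_p)$ are independent of the *relevant covariates* $(X_1,\dots,X_s)$ and are otherwise arbitrary. In asymptotic statements, only $p$, the law of the noise covariates and the tuning vary with $n$.

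**Assumption 1 (Analytic errors).** The density $\varphi$ of $\epsilon$ extends holomorphically to a neighborhood of a strip $|\mathrm{Im}\,z|\le a$, with $a>0$ and $\int\sup_{z\in\mathbb C,\,|z|\le a}|\varphi(y+z)|\,dy<\infty$.

This is assumed throughout. It holds for normal, logistic, Gumbel, Cauchy and Student $t$ errors.

### 2.2 Wilcoxon Splits and Odd Cumulants

For a given split, let $W=f(\mathbf X_L)-f(\mathbf X_R)$. When $g$ is the identity, SSE splitting responds only to $EW$.

**Proposition 1 (Expansion of the Wilcoxon effect).** *Let $g$ be strictly increasing. Then $\delta$ is a real-analytic function of $\theta\in\mathbb R$, and for small $\theta$,*
$$\delta(\theta)=2\sum_{r\ge0}\frac{(-1)^r\theta^{2r+1}}{(2r+1)!}\,E\big(W^{2r+1}\big)\int\{\varphi^{(r)}\}^2.\tag{3}$$
*If $W$ is symmetric about zero, then $\delta\equiv0$. Otherwise $\delta$ has finitely many zeros in each bounded interval, and $|\delta(\theta)|\asymp\theta^m$ as $\theta\downarrow0$, where $m$ is the smallest odd integer for which the $m$th cumulants of $f(\mathbf X_L)$ and $f(\mathbf X_R)$ differ.*

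We call $m$ the *order* of the split. The first term of (3) contains the classical Wilcoxon efficacy factor $\int\varphi^2$ (Hodges and Lehmann, 1956). None of the later integrals can vanish, whatever the error distribution. Outside a discrete set of $\theta$, the Wilcoxon criterion therefore detects every split that SSE detects, and also every split of order $3,5,\dots$.

### 2.3 Trees with Distinct Leaf Values

We say that $f$ has *distinct leaf values* if it takes finitely many values and each level set is a box. Examples are every regression tree with different values on different leaves, and every one-to-one function on a finite grid.

**Proposition 2 (Separation of the extreme leaves).** *If $f$ has distinct leaf values, then for any covariate distribution, every box on which $f$ is not almost surely constant has a split of finite order. The threshold can be taken on a face of a level set of $f$.*

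The split in question separates the highest leaf in the node from the lowest. Their contribution to the mean can be cancelled by other leaves, but it dominates all high odd moments.

## 3 Wilcoxon Random Forests in High Dimensions

### 3.1 Algorithm and Evaluation Metric

Following Shi et al. (2026), each of $B$ trees is grown as follows.

1. Draw a subsample of size $n'=\lceil(1-e^{-1})n\rceil$ without replacement.
2. At each node, put the predictors in a uniformly random order. The first *mtry* are the candidates.
3. Call a split *admissible* if each child has at least $k\ge1$ subsample observations. Choose the admissible candidate split that maximizes (1), breaking ties between predictors by the random order.
4. If no candidate has an admissible split, use the first predictor that has one. If there is none, the node is terminal.

Step 4 is our convention. It has no effect when $\textit{mtry}=p$, and our lower bounds also cover stopping instead.

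The estimate $\hat F(y\mid\mathbf x)$ averages over trees the empirical CDF of all training outcomes in the leaf containing $\mathbf x$. The QRF is defined in the same way with SSE splitting. For an independent test point $\mathbf X$, we measure error by
$$R_n=E\sup_y\big|\hat F(y\mid\mathbf X)-F(y\mid\mathbf X)\big|.$$

**Assumption 2 (Tuning).** $k/\log(np)\to\infty$, $k/n\to0$ and $\liminf \textit{mtry}/p>0$. The number of trees is arbitrary.

Such a $k$ exists whenever $\log p=o(n)$.

### 3.2 Consistency without Main Effects

**Theorem 1 (Tree-structured models).** *Let Assumption 2 hold, let $g$ be strictly increasing, and let $f$ have distinct leaf values. Suppose that either*

*(a) $(X_1,\dots,X_s)$ takes finitely many values, with any joint distribution; or*

*(b) $X_1,\dots,X_s$ are independent, with any marginal distributions, and $\textit{mtry}=p$.*

*Then there is a set $\Theta_0$, with finitely many points in each bounded interval, such that the WRF satisfies $R_n\to0$ for every positive $\theta\notin\Theta_0$.*

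In particular, all sufficiently small $\theta$ are covered. Scenario 3 below shows that the exceptional set cannot be removed. For the classical product interaction there are no exceptional values.

**Theorem 2 (Products of skewed covariates).** *Let Assumption 2 hold and let $f=x_1\cdots x_s$, with $X_1,\dots,X_s$ independent. Suppose each $X_j$ is supported on a compact interval and has a density $\rho_j$ that is continuous and positive in its interior. Suppose also that $\rho_j(x)\ne\rho_j(-x)$ for all but finitely many $x$ in that interval. Then the WRF satisfies $R_n\to0$ for every $\theta>0$ and every $g$.*

Centered Beta(3,2) covariates are an example. For $s\ge2$, every root split then has zero population SSE reduction on the latent scale.

For two-level factorial models we can characterize what is learned. Write $\chi_I(\mathbf x)=\prod_{j\in I}x_j$. Let $\mathcal I$ be a family of nonempty sets with union $\{1,\dots,s\}$. Its *rank* is the rank of the indicator vectors of its members over the field $\mathbb F_2$. Call a criterion *marginal* if it scores every predictor by the same function of that predictor's values and the outcomes in the node.

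**Theorem 3 (Two-level factorial models).** *Let $\mathbf X$ be uniform on $\{-1,1\}^p$ and $\theta f=\sum_{I\in\mathcal I}\beta_I\chi_I$. Suppose the bounded level sets of $g$ have uniformly bounded lengths.*

*(i) If $\mathcal I$ has rank $s$, then under Assumption 2 the WRF satisfies $R_n\to0$ for Lebesgue-almost every $\beta$.*

*(ii) If $\mathcal I$ has rank less than $s$, all $\beta_I\ne0$ and $\log n=o(p)$, then $\liminf R_n>0$ for every marginal criterion and every tuning.*

Here and below, "every tuning" means every $k$, *mtry* and $B$, followed by any pruning. This includes limits on depth and on impurity reduction. The condition on $g$ allows continuous outcomes, finitely many ordinal categories, rounding and detection limits.

Full rank is a mild requirement. If $r$ sets are drawn independently and uniformly, union bounds show that the rank is $s$ with probability at least $1-2^{s-r}$, while a main effect is present with probability at most $rs2^{-s}$.

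### 3.3 A Lower Bound for Both Forests

A zero population gain does not by itself imply failure, because splits on noise covariates distort the outcome distribution in later nodes. The next theorem controls this distortion at all depths. For $j\le s$, let $\psi_j=E(X_jY)$ for the QRF. For the WRF, let $\psi_j$ be the value of $\delta$ for the root split on $X_j$.

**Theorem 4 (Lower bound for every tuning).** *Let $\mathbf X$ be uniform on $\{-1,1\}^p$ and $Y=\theta f+\epsilon$ with $\epsilon\sim N(0,1)$. Suppose that $|f|\le1$, $Ef=0$, $\max_j|E(X_jf)|\le\theta$, and $|E(\chi_If)|\ge b>0$ for some $I$ with $|I|\ge2$. There is $c=c(s,b)>0$ such that if*
$$\theta\le c,\qquad \log(np)\le c\,\theta p^{c},\qquad n\max_j\psi_j^2\le c\log p,\tag{4}$$
*then the corresponding forest has $R_n\ge c\,\theta$ for every tuning.*

An error of order $\theta$ is what one obtains by ignoring the covariates. If $f$ has no main effects, the last condition in (4) holds automatically for the QRF.

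## 4 Worked Scenarios

In all three scenarios $g$ is the identity and $\epsilon\sim N(0,1)$.

**Scenario 1: A magic square.** Let $X_1,X_2$ be independent and uniform on $(0,1]$. Cut both axes into thirds, and let $f$ take the values
$$\begin{pmatrix}-1&4&-3\\-2&0&2\\3&-4&1\end{pmatrix}.$$
All rows and columns sum to zero, so no root split reduces the population SSE. Split the first row from the other two and list the 18 equally likely differences $W$. With $\Lambda(u)=\mathrm{erf}(u/2)$, this gives
$$18\,\delta(\theta)=\Lambda(\theta)+\Lambda(8\theta)-\Lambda(4\theta)-\Lambda(5\theta).$$
This is negative for every $\theta>0$, since $\Lambda$ is strictly concave on $(0,\infty)$. The split has order 3, and Theorem 1(b) applies. Note that $\delta\to0$ as $\theta\to\infty$: without errors, the ranks again form a magic square.

**Scenario 2: Pure $m$-way interactions.** For odd $m\ge3$, let $s=m+1$, let $\mathbf X$ be uniform on $\{-1,1\}^p$, and put
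$$f_m(\mathbf x)=\sum_{j=1}^{m+1}2^{-j}\prod_{l\le m+1,\ l\ne j}x_l .$$
With equal coefficients, the case $m=3$ is an example of Joshi et al. (2024).

**Corollary 1 (Sharp sample size).** *There are $c,C>0$, depending only on $m$, such that the following hold for $f_m$ whenever $\theta\le c$ and $\log(np)\le c\,\theta p^c$.*

*(i) The QRF has $R_n\ge c\,\theta$ for every tuning.*

*(ii) If $n\le c\,\theta^{-2m}\log p$, the WRF has $R_n\ge c\,\theta$ for every tuning.*

*(iii) If $n\ge C\theta^{-2m}\log p$, a Wilcoxon tree with $\textit{mtry}=p$, $k=1$ and maximum depth $s$ recovers the partition by $(X_1,\dots,X_s)$ with probability at least $1-1/p$. The resulting WRF has $R_n\le Cn^{-1/2}+p^{-1}$.*

Tan et al. (2024, Theorem 5.1) state an exponential lower bound for every function that lacks the merged-staircase property of Abbe et al. (2022), and describe it as covering all greedy criteria that examine one predictor at a time. A nonconstant function without main effects lacks that property, so part (iii) shows that the bound cannot hold in this generality. A covariate that is uncorrelated with the outcome need not be independent of it, and hence need not be exchangeable with noise. We therefore prove part (i) directly. Their coupling idea does apply when independence holds, and we use it for Theorem 3(ii).

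**Scenario 3: An exceptional signal strength.** Let $f=f_3+\sum_{j\le4}\alpha_jx_j$. For the root split on $X_j$, the ratio $\delta/\theta$ is analytic in $(\alpha,\theta)$ and even in $\theta$. At $\theta=0$ it equals $-2\alpha_j/\sqrt\pi$. By the implicit function theorem, there is $\alpha(\theta)=O(\theta^2)$ for which all four root effects vanish.

The function $f_3$ is one-to-one (Section S1.7) and $|f_3|\le15/16$. So for a small fixed $\theta$, the resulting $f$ has distinct leaf values and satisfies the hypotheses of Theorem 4 with all $\psi_j=0$. The WRF is inconsistent at this $\theta$, for example when $p=n$.

## 5 Discussion

Replacing outcomes by within-node ranks changes the class of models that a greedy forest can learn. The Wilcoxon criterion is still a single linear rank statistic, but it responds to all odd cumulants of the regression function. This is enough for trees with distinct leaf values. In generic two-level factorial models it gives consistency whenever any marginal criterion does.

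The results have limits. Higher-order effects can be small: in Scenario 1, $\delta\approx-0.03$ at $\theta=0.6$, so large samples are needed to benefit. We hold $s$ fixed, take *mtry* proportional to $p$, and require the noise covariates to be independent of the relevant ones. Theorem 4 concerns weak signals, binary covariates and normal errors, and we make no claim of QRF inconsistency outside that setting. Whether Theorem 1 extends to dependent continuous covariates remains open.

# Supplementary Materials

## S1 Technical Details and Proofs

### S1.1 Proofs of Propositions 1 and 2

By Cauchy's estimates and Assumption 1, all derivatives of $\varphi$ are integrable. They are therefore bounded and vanish at infinity. The zeros of $\varphi$ are isolated, so $\epsilon$ has full support. Define
$$K(u,v)=\iint\mathrm{sgn}\{g(y)-g(y')\}\,\varphi(y-u)\varphi(y'-v)\,dy\,dy',$$
so that $\delta=EK\{\theta f(\mathbf X_L),\theta f(\mathbf X_R)\}$. The kernel $K$ is antisymmetric and extends to a bounded holomorphic function on $|\mathrm{Im}\,u|,|\mathrm{Im}\,v|<a$.

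The function $y\mapsto E\,\mathrm{sgn}\{g(y)-g(v+\epsilon)\}$ is nondecreasing, and by full support it is nonconstant. Hence so is $K(\cdot,v)$. Being analytic, $K(\cdot,v)$ is strictly increasing.

For a box $A$, let $H_A(u)=E[K\{u,\theta f(\mathbf X)\}\mid\mathbf X\in A]$. Pairs within $L$ cancel by antisymmetry, so
$$\lambda(1-\lambda)\delta=E\big[H_A\{\theta f(\mathbf X)\}\,1(\mathbf X\in L)\mid\mathbf X\in A\big].\tag{S1}$$

*Proof of Proposition 1.* For strictly increasing $g$ we have $K(u,v)=\Lambda(u-v)$, where $\Lambda$ is odd and $\Lambda'(u)=2\int\varphi(y+u)\varphi(y)\,dy$. Integrating by parts $r$ times gives
$$\Lambda^{(2r+1)}(0)=2(-1)^r\int\{\varphi^{(r)}\}^2\neq0.$$
Since $W$ is bounded, $\delta(\theta)=E\Lambda(\theta W)$ is analytic with expansion (3). It vanishes identically exactly when all odd moments of $W$ vanish, that is, when $W$ is symmetric.

Every partition of a set of odd size has a block of odd size. By the moment–cumulant formula, the first nonzero odd moment of a bounded variable therefore equals its first nonzero odd cumulant. Finally, each odd cumulant of $W$ is the difference of those of $f(\mathbf X_L)$ and $f(\mathbf X_R)$. ∎

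*Proof of Proposition 2.* Let $f^+>f^-$ be the largest and smallest values taken with positive probability in the box. Their level sets are disjoint boxes, so their sides are disjoint in some coordinate, and a split at an endpoint of one side separates them. Then $|W|\le f^+-f^-$, and exactly one of $\pm(f^+-f^-)$ is an atom of $W$. Hence $W$ is not symmetric. ∎

### S1.2 From Population Splits to Consistency

Write $v(A)=\mathrm{Var}\{f(\mathbf X)\mid\mathbf X\in A\}$, and let $\ell(\mathbf X)$ be the leaf of one tree containing the test point. By independence, the law of $(X_1,\dots,X_s,Y)$ in a box depends only on its first $s$ sides, and every split on a noise covariate has $G=0$. The counting argument in the next lemma follows Lugosi and Nobel (1996).

**Lemma 1 (Uniform approximation).** *Let Assumption 2 hold.*

*(i) If $Ev\{\ell(\mathbf X)\}\to0$, then $R_n\to0$.*

*(ii) Fix $D$ and $\pi>0$. Over all splits of all boxes that are defined by at most $D$ splits and have probability at least $\pi$, the subsample proportions in the children converge uniformly and $\sup|\hat G-G|\to0$, both in probability.*

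*Proof.* Let $\mathcal C_M$ consist of the sets $\bigcup_\ell\ell\times(-\infty,y_\ell]$, where $\ell$ runs over the leaves of a tree with at most $M$ leaves and $y_\ell\in[-\infty,\infty]$. This class picks out at most $\{4p(n+1)^2\}^M$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Theorem 3.1) gives
$$E\sup_{\mathcal C_M}|P_n-P|\le C\sqrt{M\log(np)/n}.\tag{S2}$$

(i) By convexity it suffices to treat one tree. Let $\hat F_\ell$ and $F_\ell$ be the empirical and true outcome CDFs in a leaf. Then
$$P(\ell)\,\|\hat F_\ell-F_\ell\|_\infty\le2\sup_y\big|(P_n-P)(\ell\times(-\infty,y])\big|.$$
Sum over leaves, separating positive and negative deviations. The sum is at most $4\sup_{\mathcal C_{n/k}}|P_n-P|$, whose mean tends to zero by (S2).

Each set $\{u:g(u)\le y\}$ is a half-line, so $|F(y\mid\mathbf x)-F(y\mid\mathbf x')|\le\theta\|\varphi\|_\infty|f(\mathbf x)-f(\mathbf x')|$. Hence $E\|F_{\ell(\mathbf X)}-F(\cdot\mid\mathbf X)\|_\infty\le C[Ev\{\ell(\mathbf X)\}]^{1/2}$.

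(ii) Let $\zeta_n$ be the supremum in (S2) for the subsample, with $M=D+2$. Then $\zeta_n\to0$ in probability. Put $\Gamma=P(L)P(R)\delta$, the double integral of $\mathrm{sgn}(y-y')$ against the outcome sub-distributions of $L$ and $R$. Replacing these by their empirical versions one at a time gives $|\hat\Gamma-\Gamma|\le6\zeta_n$. Finally,
$$G=\frac{\Gamma^2}{P(L)P(R)\{P(L)+P(R)\}^2}$$
is uniformly continuous on the compact set where $|\Gamma|\le P(L)P(R)$ and $\pi/2\le P(L)+P(R)\le1$. ∎

The next lemma uses the familiar idea that a bounded impurity allows only finitely many large gains (compare Scornet et al., 2015; Chi et al., 2022). Rank gains do not telescope, because the ranks change from node to node. We therefore dominate them by gains that do.

**Lemma 2 (Sufficient condition for consistency).** *Let Assumption 2 hold. Suppose that for every $\varepsilon>0$ there is $\gamma>0$ such that every box with $v(A)>\varepsilon$ has a split with $G\ge\gamma$. Then $R_n\to0$.*

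*Proof.* Let $A_d$ be the depth-$d$ node containing the test point, or its leaf if the path ends earlier. Let $F_A^*$ be the CDF of $\theta f+\epsilon$ given $\mathbf X\in A$, and put
$$\Psi_d=E\int(F^*_{A_d}-F^*_{A_0})^2\,dy\le 2\theta\|f\|_\infty.$$
Given the tree, $F^*_{A_d}(y)$ is a martingale in $d$. So $\Psi_{d+1}-\Psi_d$ is the mean of $\lambda(1-\lambda)\int(F_L^*-F_R^*)^2dy$ for the split made at $A_d$.

Now $\delta$ is the integral against $d(F_L^*-F_R^*)$ of a monotone function with values in $[-1,1]$, so $|\delta|\le2\|F_L^*-F_R^*\|_\infty$. Also $F_L^*-F_R^*$ is $\|\varphi\|_\infty$-Lipschitz, so its squared integral is at least $c|\delta|^3$. Therefore
$$\Psi_{d+1}-\Psi_d\ge c\,E\,G_d^{3/2},$$
where $G_d$ is the population criterion of the split made at $A_d$, and $G_d=0$ at a leaf.

Fix $\varepsilon,D,\pi$, and take $\rho>0$ with $\textit{mtry}/p\ge\rho$. By Lemma 1(ii) and $k/n\to0$, there is an event $\Omega_n$, determined by the subsample and of probability tending to one, on which the following hold for the boxes in that lemma: $|\hat G-G|\le\gamma/4$, and every split with $G\ge\gamma$ is admissible. The second statement holds because such a split has children of probability at least $\gamma\pi$.

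Suppose that $\Omega_n$ holds, $d<D$, $v(A_d)>\varepsilon$ and $P(A_d)\ge\pi$. With conditional probability at least $\rho$, a predictor having a split with $G\ge\gamma$ is a candidate, and then $G_d\ge\gamma/2$. Summing over $d<D$, we find a $d$ for which this situation has probability at most $C/(\rho\gamma^{3/2}D)$. Nodes at that depth with $P(A_d)<\pi$ have total mass at most $2^D\pi$. Since refinement reduces mean variance,
$$\limsup_n Ev\{\ell(\mathbf X)\}\le\varepsilon+C\{(\rho\gamma^{3/2}D)^{-1}+2^D\pi\}.$$
Let $\pi\to0$, then $D\to\infty$, then $\varepsilon\to0$, and apply Lemma 1(i). ∎

### S1.3 Proof of Theorem 1

(a) Boxes cut out finitely many subsets of the support of $(X_1,\dots,X_s)$. For each subset on which $f$ is nonconstant, choose a split of finite order by Proposition 2. Let $\Theta_0$ be the union of the zero sets of the corresponding functions $\delta(\theta)$. It is locally finite by Proposition 1, and Lemma 2 applies for $\theta\notin\Theta_0$.

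(b) Write $X_j=Q_j(U_j)$, where $Q_j$ is the quantile function and the $U_j$ are independent uniforms. Every split on $X_j$ is a split on $U_j$. In these coordinates the faces of the level sets of $f$ define a finite grid, and all grid splits are available to the algorithm. Define $\Theta_0$ as in (a), using the finitely many boxes with faces on the grid, and let $\theta\notin\Theta_0$.

Consider a grid box on which $f$ is nonconstant. Its maximal criterion value $G^*$ is positive. Index its splits on coordinate $j$ by $\lambda\in[0,1]$, and let $h_j(\lambda)$ be the right side of (S1). By independence, $h_j$ is affine between consecutive grid points. There the function
$$|h_j(\lambda)|-\sqrt{G^*\lambda(1-\lambda)}$$
is nonpositive and strictly convex, so it is negative strictly between grid points. Hence $G^*$ is attained only at grid splits that divide the box into two smaller grid boxes.

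Near this box, $G$ is jointly continuous in $\lambda$ and the endpoints of the box. Suppose a node approaches the box. By Lemma 1(ii), $\textit{mtry}=p$ and $k/n\to0$, the chosen split has $G\ge G^*-o_P(1)$. With probability tending to one it is thus on a relevant covariate, and both children are within $o_P(1)$ of smaller grid boxes.

By induction, within a depth bounded by the number of grid lines, every branch reaches a node within $o_P(1)$ of a grid box on which $f$ is constant. These nodes have $v=o_P(1)$. Further refinement reduces mean variance, so Lemma 1(i) applies. ∎

### S1.4 Proof of Theorem 2

The quantile functions $Q_j$ are continuous on $[0,1]$. Describe a box by numbers $0\le u_j\le u_j'\le1$, with $X_j=Q_j\{u_j+(u'_j-u_j)U_j\}$, allowing degenerate sides. These boxes form a compact set. On it, $v$ is continuous, and so is the value of $G$ for each split $\{U_j\le\lambda\}$. The supremum of $G$ over splits is therefore lower semicontinuous. By Lemma 2, it suffices to show that this supremum is positive whenever $v>0$.

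If $v>0$, some side $j$ is nondegenerate and no side equals $\{0\}$. We claim that all large odd moments of each $X_l$ in the box are nonzero. If its side is not symmetric about zero, the endpoint of larger modulus dominates. If its side is $[-c,c]$, the moment of odd order $r$ is proportional to $\int_0^cx^r\{\rho_l(x)-\rho_l(-x)\}dx$, and the bracket has a strict constant sign just below $c$. This proves the claim. Hence $V=\prod_{l\ne j}X_l$ has $EV^r\ne0$ for all large odd $r$.

Suppose all splits on coordinate $j$ have $G=0$. By (S1), $EH_A(\theta xV)=0$ for $x$ in an interval, and by analyticity for all real $x$. Differentiating at zero gives $H_A^{(r)}(0)EV^r=0$ for all $r$. So the analytic function $H_A(u)-H_A(-u)$ is a polynomial. But it is bounded and strictly increasing, a contradiction. ∎

### S1.5 Proof of Theorem 3

(i) There are finitely many subcubes of $\{-1,1\}^s$, and each $\delta$ is analytic in $\beta$. By Lemma 2, it suffices to find, in each subcube with a nonempty set $J$ of free coordinates, a split whose $\delta$ is not identically zero in $\beta$.

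The sets $I\cap J$ span $\mathbb F_2^J$. Choose a basis from among them. The unit vectors cannot all be sums of an even number of basis vectors, since such sums form a proper subspace. So there are $j\in J$ and an odd number $m$ of basis sets $I_1,\dots,I_m$ such that $x_j=\pm z_1\cdots z_m$ on the subcube, where the $z_i=\chi_{I_i}(\mathbf x)$ are independent fair signs.

Set all other coefficients to zero. Up to sign, $\delta$ for the split on $X_j$ is the average of $K(\beta^\top z,\beta^\top z')$ over sign vectors $z$ with product $1$ and $z'$ with product $-1$. Because $m$ is odd, $(z,z')=(\mathbf 1,-\mathbf 1)$ is one of these pairs.

Choose $\beta^0\perp\mathbf 1$ that is not orthogonal to any vector in $\{-1,0,1\}^m\setminus\{0,\pm\mathbf 1\}$. Put $\beta=\tau\beta^0+(u/m)\mathbf 1$ and let $\tau\to\infty$. The pairs are of three kinds.

- The pair $(\mathbf 1,-\mathbf 1)$ contributes $K(u,-u)$, which is strictly increasing in $u$.
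- A pair containing exactly one of $\pm\mathbf 1$ has limit $K(u,\pm\infty)$ or $K(\pm\infty,-u)$, which is nondecreasing in $u$.
- In any other pair, both arguments and their difference diverge. The limit is $0$ if both arguments enter the same flat tail of $g$. Otherwise it is $\mathrm{sgn}\{\beta^{0\top}(z-z')\}$, by the condition on level sets. Neither value depends on $u$.

The limit of the average is strictly increasing in $u$, so $\delta\not\equiv0$.

(ii) We first record a property of the algorithm. Along the path of one test point the random orders are i.i.d., so we may index them by depth. To *delete* a column is to make it constant while keeping these orders. Steps 2–4 imply:

**(D)** Deleting columns leaves the path unchanged up to the first node at which it was split on one of them.

If the rank is less than $s$, some nonempty $J\subseteq\{1,\dots,s\}$ meets every $I\in\mathcal I$ in an even number of points. Reversing all signs in $J$ preserves $f$. Hence each $X_j$ with $j\in J$ is a fair sign independent of $(Y,\mathbf X_{J^c})$. After $J\setminus\{j\}$ is deleted, column $j$ is exchangeable with the $p-s$ noise columns.

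The test point reaches a leaf of depth $d$ with probability $2^{-d}$. Its mean depth is thus the entropy of a distribution on at most $n$ leaves, which is at most $\log_2n$. So this path uses $j$ with probability at most $\log_2n/(p-s+1)$. By (D), the original path uses a member of $J$ with probability at most $s\log_2n/(p-s+1)\to0$.

Fix $j\in J$, and let $\mathbf X'$ be $\mathbf X$ with coordinate $j$ reversed. It follows that $E\|\hat F(\cdot\mid\mathbf X)-\hat F(\cdot\mid\mathbf X')\|_\infty\to0$. On the other hand, $E\|F(\cdot\mid\mathbf X)-F(\cdot\mid\mathbf X')\|_\infty$ is a positive constant, because $f$ depends on $x_j$ and $K(u,v)\ne0$ for $u\ne v$. The triangle inequality completes the proof. ∎

### S1.6 Proof of Theorem 4

Constants $C$ depend only on $s$. The constant $c$ is chosen last. When it is small, (4) forces $\theta$ to be small and $p$ to be large. Sums over a node run over its subsample observations.

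**Step 1: Reduction.** For one unpruned tree, let $\mathcal E$ be the event that the test path splits on a relevant covariate at a node with at least $3k$ observations. This event does not depend on the relevant coordinates of the test point.

Outside $\mathcal E$, the first relevant split, if there is one, has children with fewer than $2k$ observations, and these are terminal. For fixed noise coordinates, the prediction then depends on at most one relevant coordinate, also after pruning. It is therefore orthogonal to $\chi_I$, and $|E\chi_I(\mathbf X)\hat F(0\mid\mathbf X)|\le P(\mathcal E)$. Since $F(0\mid\mathbf x)=\Phi\{-\theta f(\mathbf x)\}$, a Taylor expansion gives, for small $\theta$,
$$R_n\ge b\theta/3-P(\mathcal E).\tag{S3}$$

Let $A_0\supset A_1\supset\cdots$ be the test path with all relevant columns deleted. Let $N_d$ be the size of $A_d$, and put $\nu_d=n'2^{-d}$. Say that $l\le s$ *wins* at $A_d$ if it would be chosen there were column $l$ restored. By (D), $\mathcal E$ implies that some $l$ wins at some $A_d$ with $N_d\ge3k$.

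Let $\mathcal H$ be generated by the outcomes, the noise columns, the random orders and the test point. It determines the path $(A_d)$. Given $\mathcal H$, the entries $X_{il}$ of column $l$ are independent signs with means $q_l(Y_i)$, where
$$q_l(y)=\frac{E\,X_l\exp(\theta fy-\theta^2f^2/2)}{E\exp(\theta fy-\theta^2f^2/2)}.$$
The denominator is at least $e^{-1/2}$ by Jensen's inequality. Expanding the numerator and using $|E(X_lf)|\le\theta$ gives $|q_l(y)|\le C_0\theta^2e^{2|y|}$, with $C_0$ absolute.

**Step 2: The outcome distribution along the path.** Put
$$w(y)=e^{3|y|},\quad t=2\sqrt{\log p},\quad M=C_1/\theta,\quad N^*=10^7Mt^2,\quad D=\lceil\log_2n+2N^*\rceil,$$
with $C_1\ge1$ chosen in Step 5. Let $F_Y$ be the marginal CDF of $Y$. Let $\Xi$ consist of the indicators of $(-\infty,u]$ for $u\le\infty$, the function $y^2$, and the functions $q_l$, $yq_l$ and $(F_Y-\frac12)q_l$ divided by $C_0\theta^2$, for $l\le s$. All are bounded by $w$.

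Given the data and the orders, the test point goes either way with probability $\frac12$ at each split. So $2^d\sum_{A_d}w(Y_i)^2$, set to zero after the path ends, is a nonnegative supermartingale. By the maximal inequality, except with probability $C/M$,
$$\sum_{A_d}w(Y_i)^2\le M\nu_d\quad\text{for all }d.\tag{S4}$$

For a noise column $j$, the path with $j$ also deleted is independent of that column. By (D), it agrees with $(A_d)$ until $j$ is used. On its depth-$d$ node, Hoeffding's inequality, with Lévy's maximal inequality for the indicators, gives $\sup_{\xi\in\Xi}|\sum X_{ij}\xi(Y_i)|\le t\{\sum w(Y_i)^2\}^{1/2}$ except with probability $Cp^{-2}$. A union bound shows that, outside a further event of probability $CD/p$,
$$\sup_{\xi\in\Xi}\Big|\sum_{A_d}X_{ij}\xi(Y_i)\Big|\le t\sqrt{M\nu_d}\tag{S5}$$
for all $d\le D$ and all noise columns $j$ not used before depth $d$.

Let $e_d=\sup_{\xi\in\Xi}|\sum_{A_d}\xi(Y_i)-\nu_dE\xi(Y)|$. By the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, $e_0\le t\sqrt{M\nu_0}$ except with probability $C/M$. Within $A_d$, the indicator of $A_{d+1}$ is $(1\pm X_{ij})/2$ for an unused column $j$. So (S5) gives $e_{d+1}\le(e_d+t\sqrt{M\nu_d})/2$, and by induction
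$$e_d\le3t\sqrt{M\nu_d}\quad\text{for }d\le D.\tag{S6}$$
Thus the distortion caused by earlier splits does not accumulate with depth.

Let $\Omega\in\mathcal H$ be the event that (S4)–(S6) hold. Let $d_0\le\log_2n$ be the first $d$ with $\nu_d<N^*$. On $\Omega$ we have $N_{d_0}\le2N^*$ if the path reaches that depth, so the path ends by depth $D$.

**Step 3: Small nodes.** Let $\mathcal W_l$ be the event that $l$ wins at a depth between $d_0$ and $D$. Let $P_0$ be the law under which column $l$ is replaced by independent fair signs. Under $P_0$ this column is exchangeable with the noise columns. The event $\mathcal W_l$ implies that the path with $l$ restored uses it by depth $D$. Hence $P_0(\mathcal W_l)\le(D+1)/(p-s+1)$.

Given $\mathcal H$, the event $\mathcal W_l$ depends only on the entries of column $l$ in $A_{d_0}$. On $\Omega$, their likelihood ratio has conditional second moment
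$$\prod_{A_{d_0}}\{1+q_l(Y_i)^2\}\le\exp(C_0^2\theta^4MN^*)\le p^{1/2}.$$
The last inequality holds for small $\theta$, because $\theta^4MN^*=4\cdot10^7C_1^2\theta^2\log p$. The Cauchy–Schwarz inequality gives $P(\mathcal W_l\cap\Omega)\le CDp^{-1/4}$.

**Step 4: Large nodes.** Work on $\Omega$ at a depth $d<d_0$ with $N=N_d\ge3k$. Take $a_i=Y_i-\bar Y_{A_d}$ for the QRF, and the centered rank divided by $N$ for the WRF. Rescaling the scores does not change the chosen split. With $T_j=\sum_{A_d}X_{ij}a_i$, formula (1) gives $\Delta_j\ge T_j^2/N$. It also gives $\Delta_j\le9T_j^2/(8N)$ if column $j$ is *balanced*, meaning that both children have size at least $N/3$.

By (S6), $e_d\le\nu_d/1000$. Since $P(Y\le-1)$ and $P(Y>1)$ exceed $0.022$ and $EY^2\le2$, both choices of scores satisfy
$$\nu_d/2\le N\le2\nu_d,\qquad\sum|a_i|\ge c_0N,\qquad\sum a_i^2\le6N,$$
with $c_0=0.01$. By (S5), every unused noise column is balanced and hence admissible.

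*Some noise column has a large score.* Let $J$ be the first $\lceil\sqrt p\rceil$ predictors in the order at depth $d$. This order is independent of the path so far. Hence $J$ contains a relevant or used column with probability at most $CDp^{-1/2}$. Exclude this event. If $\textit{mtry}\le|J|$, no relevant column can win, so suppose that all of $J$ are candidates.

Given the orders, the path with $J$ also deleted is independent of the columns in $J$, and by (D) it reaches $A_d$. Computed on that path, the $T_j$ for $j\in J$ are conditionally i.i.d. sums of fair signs with weights $a_i$.

Divide the observations into $r=\lfloor(\log p)/10\rfloor$ groups of size at most $2N/r$. By the Paley–Zygmund inequality and symmetry, each group's sum is at least half the Euclidean norm of its weights with probability at least $3/32$. These norms add to at least $c_0\sqrt{rN/2}$. So each $j\in J$ has
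$$T_j^2/N\ge c_0^2(\log p)/160\tag{S7}$$
with probability at least $(3/32)^r\ge p^{-1/4}$. Some $j\in J$ therefore satisfies (S7), except with probability $\exp(-p^{1/4})$.

*Every relevant column has a smaller score.* We have $E(T_l\mid\mathcal H)=\sum q_l(Y_i)a_i$, and we claim that
$$|E(T_l\mid\mathcal H)|\le\nu_d|\psi_l|+C\theta^2Mt\sqrt{\nu_d}.\tag{S8}$$
For the QRF, apply (S6) to $yq_l$ and $q_l$. Their means are $\psi_l$ and $0$, and $|\bar Y_{A_d}|\le\sqrt6$.

For the WRF, (S6) gives $|a_i-F_Y(Y_i)+\frac12|\le Ct\sqrt{M/\nu_d}$, and (S4) gives $\sum|q_l(Y_i)|\le C\theta^2\sqrt M\,\nu_d$. Now apply (S6) to $(F_Y-\frac12)q_l$, whose mean is $-\psi_l/4$. This proves (S8).

Put $\eta=c_0/30$. By (4) and $\theta^2M=C_1\theta$, the bound (S8) is at most $\eta\sqrt{N\log p}$ once $c$ is small. Also $|\sum q_l(Y_i)|\le N/6$. Apply Hoeffding's inequality given $\mathcal H$. For an absolute constant $c'\in(0,\frac14]$, except with probability $Cp^{-c'}$, column $l$ is balanced and $|T_l|\le2\eta\sqrt{N\log p}$. Then $\Delta_l\le c_0^2(\log p)/200$, which is below (S7), so $l$ does not win.

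**Step 5: Conclusion.** Summing over depths and relevant columns,
$$P(\mathcal E)\le C/M+CD^2p^{-c'}.$$
Choose $C_1$ so that the first term is at most $b\theta/12$. We have $D\le CC_1\log(np)/\theta$. For $c\le c'/3$, condition (4) bounds the second term by
$$CC_1^2\,\theta\,\{\log(np)/\theta\}^3p^{-c'}\le CC_1^2c^3\theta.$$
This is at most $b\theta/12$ for small $c$. By (S3), $R_n\ge b\theta/6$. ∎

### S1.7 Proof of Corollary 1

Write $f_m=\sum_j2^{-j}z_j$ with $z_j=x_j\prod_{l\le s}x_l$. Since $s$ is even, the map $\mathbf x\mapsto z$ is its own inverse, so $f_m$ is one-to-one.

On a subcube with free set $J$ of size $r$,
$$f_m=\sigma\chi_J\Big(\gamma+\sum_{l\in J}2^{-l}x_l\Big),$$
where $\sigma=\pm1$. If $r<s$, then $\gamma$ is a signed sum of distinct powers of 2 and is nonzero. Put $\Pi_J=\prod_{l\in J}2^{-l}$. For odd $i$, the $i$th moment of $f_m$ on the subcube is
$$0\ \text{ if }i<r,\qquad \sigma\,r!\,\Pi_J\ \text{ if }i=r,\qquad \sigma\,(r+1)!\,\gamma\,\Pi_J\ \text{ if }i=r+1.$$

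A split on $j\in J$ gives children with $r-1$ free coordinates and parameters $(\pm\sigma,\gamma\pm2^{-j})$. If $r$ is even, their moments of order $r-1$ are nonzero and opposite. If $r$ is odd, then $r<s$, and their moments of order $r$ differ by $2\,r!\,|\gamma|\,\Pi_{J\setminus\{j\}}\ne0$. In both cases all lower odd moments vanish. Every relevant split therefore has order at most $m$, and every relevant root split has order exactly $m$.

Parts (i) and (ii) now follow from Theorem 4 with $b=\frac12$. For the QRF, $\psi_j=0$. For the WRF, $|\psi_j|\le C\theta^m$ by Proposition 1.

For (iii), every relevant split has $|\delta|\ge c_1\theta^m$ for small $\theta$, and every noise split has $\delta=0$. There are at most $3^sp$ splits of subcubes in the relevant coordinates. Except with probability $Cpe^{-cn}$, all are balanced and have children of size at least $cn$.

Given the memberships of the two children, the empirical $\hat\delta$ is a two-sample $U$-statistic. Hoeffding's inequality gives $|\hat\delta-\delta|\le c_1\theta^m/4$ for all these splits, except with probability $Cp\exp(-cn\theta^{2m})$. The total failure probability is at most $1/p$ when $n\ge C\theta^{-2m}\log p$ with $C$ large.

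On the remaining event, relevant splits have $\hat G\ge c_1^2\theta^{2m}/8$ and noise splits have $\hat G\le c_1^2\theta^{2m}/64$. The tree thus splits only on relevant covariates, and its leaves are the $2^s$ cells. Their empirical CDFs have mean uniform error $O(n^{-1/2})$, which gives the bound on $R_n$. ∎
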